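\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathcal{P}}
\newcommand{\Pac}{\mathcal{P}^{\mathrm{ac}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\brho}{\bar\rho}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator*{\argmin}{argmin}

\title{An Elementary Convergence Proof for\\ Entropic Gradient Flow Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding an entropy to the transport cost makes the implicit Euler scheme for Wasserstein
gradient flows easy to compute. Carlier, Duval, Peyr\'e and Schmitzer proved that the
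resulting scheme converges to a nonlinear drift-diffusion equation on $\R^n$ when the
regularization $\eps$ and the time step $\tau$ satisfy $\eps|\log\eps|=O(\tau^2)$.
We give a short and elementary proof of their theorem, which only needs $\eps=O(\tau^2)$.
The a priori estimates come from the non-negativity of one relative entropy. Strong
convergence comes from inserting one explicit vector field in the Euler--Lagrange equation
and checking Cauchy's criterion. No Aubin--Lions type theorem, Sobolev or BV calculus, or
duality theory is used. With Talagrand's inequality as an extra ingredient, the argument
extends to the whole range $\eps=O(\tau)$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The scheme of Jordan, Kinderlehrer and Otto (JKO) \cite{JKO} solves a diffusion equation by
repeatedly minimizing a free energy plus a transport cost. Peyr\'e \cite{Peyre} proposed to
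add $\eps$ times the entropy of the transport plan to this cost, so that each step can be
computed by diagonal scalings. Every step then blurs the density a little, and one has to
show that the right equation is still obtained in the limit. This is the main theorem of
Carlier, Duval, Peyr\'e and Schmitzer \cite{CDPS}. The purpose of this article is to prove it
with as few tools as possible.

\subsection{Related Work}

\paragraph{Regularized transport.}
Entropic transport amounts to minimizing a relative entropy with respect to a Gaussian
kernel; see the survey \cite{LeonardSurvey}. Its $\Gamma$-convergence to optimal transport
was established in great generality by L\'eonard \cite{Leonard}, and by a block approximation
for the quadratic cost in \cite{CDPS}. Eckstein and Nutz \cite{EN} obtain rates by quantizing
a single marginal.

\paragraph{Regularized gradient flows.}
The theorem of \cite{CDPS} concerns Lipschitz potentials on $\R^n$ and assumes
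$\eps|\log\eps|=O(\tau^2)$. Its proof obtains Sobolev regularity for a power of the density
from a chain rule, deduces compactness in space from the BV and Sobolev embeddings, and then
applies the Aubin--Lions type theorem of Rossi and Savar\'e \cite{RS}. Non-gradient systems
are studied in \cite{ADR}.

Baradat, Hraivoronska and Santambrogio \cite{BHS} showed that $\eps=o(\tau)$ is enough, and
that an extra linear diffusion appears if $\eps/\tau$ has a positive limit. They work on the
torus with $C^2$ potentials, allow interaction terms and more general internal energies, and
use the dynamic and dual formulations of the Schr\"odinger problem. Baradat and Cherf
\cite{BC} prove a convergence rate on $\R^n$ for energies that are $\lambda$-convex along
generalized geodesics and grow at most linearly in time along the heat flow. Neither result
contains that of \cite{CDPS}, where the potential is only Lipschitz and no displacement
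convexity is available.

\subsection{Contribution}

Our main contribution is a new proof of the convergence theorem of \cite{CDPS}
(Theorem~\ref{thm:main}), including the well-posedness of the scheme and the strong
convergence of densities and pressures. It consists of Lemma~\ref{lem:gauss} and
Section~\ref{sec:flow}. From \cite{JKO,CDPS} we keep the derivation of the Euler--Lagrange
equation and the final Taylor expansion, and like \cite{CDPS,BC} we compare a step with a
convolution. The three technical parts of the proof are replaced as follows.
\begin{itemize}
\item \emph{Estimates.} Comparing a plan with the Gaussian kernel of twice the variance gives
a one-step inequality in which the regularizing entropy has left no term behind. It
telescopes, so no induction on the moments and entropies of the iterates is needed. The factor
$|\log\eps|$ disappears as well.
\item \emph{Compactness.} One test field in the Euler--Lagrange equation bounds the
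translates of the density in $L^m$. Convergence in the distance $W_1$ then implies the Cauchy
property in $L^m$, directly on the whole space. This replaces the chain rule, both embeddings,
the tail estimates and the theorem of \cite{RS}. Mollification as a means to combine
information in space and in time goes back to Kruzhkov \cite{Kruzhkov}; see also
\cite{Moussa}.
\item \emph{Well-posedness.} We minimize over plans with one free marginal and apply
Csisz\'ar's parallelogram argument \cite{Csiszar}. Minimizing sequences converge in $L^1$, and
Fatou's lemma replaces the weak lower semicontinuity theorems.
\end{itemize}

Two complements are not used in this proof. Theorem~\ref{thm:gamma} is the
$\Gamma$-convergence result of \cite{CDPS}, for which we record a short argument assembled
from known ideas. Theorem~\ref{thm:sharp} extends the main theorem to $\eps=O(\tau)$, and so
establishes the phenomenon found in \cite{BHS} on $\R^n$ for Lipschitz potentials.

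\subsection{Notation}

We write $\Pro(\R^d)$ for the probability measures with finite second moment
$M(\mu)=\int|x|^2d\mu$, and $\Pac(\R^d)$ for the absolutely continuous ones, which we identify
with their densities. The set of plans with marginals $\mu,\nu\in\Pro(\R^n)$ is
$\Pi(\mu,\nu)$, and
\[
(c,\gamma)=\int|x-y|^2d\gamma,\qquad
W^2(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}(c,\gamma),\qquad
W_1(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int|x-y|\,d\gamma .
\]
Recall that $W_1\le W$ are distances, that $W_1$-convergence implies narrow convergence, and
that the sets $\{M\le C\}$ are $W_1$-compact, by Prokhorov's theorem
\cite[Chapter~6]{Villani}. Since $\sqrt{M}=W(\cdot,\delta_0)$,
\begin{equation}\label{eq:moment}
\sqrt{M(\nu)}\le\sqrt{M(\mu)}+W(\mu,\nu).
\end{equation}
The relative entropy of two probability measures is
$\KL(\gamma|q)=\int\log(d\gamma/dq)\,d\gamma$ if $\gamma\ll q$, and $+\infty$ otherwise.
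It is non-negative, and Pinsker's inequality states that
$\KL(\gamma|q)\ge\frac12\|\gamma-q\|_1^2$. Finally,
\[
G_\eps(z)=(\pi\eps)^{-n/2}e^{-|z|^2/\eps}
\]
is the centered Gaussian density with covariance $\frac\eps2 I$. Thus
$W(\mu,\mu*G_\eps)\le\sqrt{n\eps/2}$.

\section{Entropy Regularized Transport}

\subsection{Set-up}

Let $H(\mu)=\int\mu\log\mu$ for $\mu\in\Pac(\R^d)$, and $H=+\infty$ on the rest of
$\Pro(\R^d)$. Minimizing in $s$ shows that
\begin{equation}\label{eq:young}
s\log s\ge-|y|s-e^{-|y|}\qquad(s\ge0,\ y\in\R^d).
\end{equation}
Hence $H$ is well defined and $H\ge-C(1+\sqrt M)$. The regularized transport cost is
\[
W_\eps^2(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\big\{(c,\gamma)+\eps H(\gamma)\big\}.
\]
For $\gamma\in\Pac(\R^{2n})$ with first marginal $\mu$, we put
\[
D_\eps(\gamma)=\eps\,\KL\big(\gamma\,\big|\,\mu(x)G_\eps(y-x)\big)\ge0 .
\]

\subsection{A Preliminary Result}

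\begin{lemma}[Gaussian Comparison]\label{lem:gauss}
If the first marginal $\mu$ of $\gamma\in\Pac(\R^{2n})$ has finite entropy, then
\begin{align}
D_\eps(\gamma)&=(c,\gamma)+\eps H(\gamma)-\eps H(\mu)+\tfrac{n\eps}2\log(\pi\eps),
\label{eq:identity}\\
(c,\gamma)&\le2D_\eps(\gamma)+n\eps .\label{eq:gibbs}
\end{align}
\end{lemma}

\begin{proof}
Expanding the logarithm gives \eqref{eq:identity}. Using it with $\eps$ and with $2\eps$, we
find $0\le D_{2\eps}(\gamma)=2D_\eps(\gamma)-(c,\gamma)+n\eps\log2$.
\end{proof}

\subsection{$\Gamma$-convergence}

The rest of the article does not depend on this subsection. The construction below is a finite,
one-sided version of the block approximation of \cite{CDPS}, in the spirit of \cite{EN}.

\begin{theorem}\label{thm:gamma}
Let $\mu,\nu\in\Pac(\R^n)$ have finite entropy. Define
$\mathcal F_\eps=(c,\cdot)+\eps H$ and $\mathcal F_0=(c,\cdot)$ on $\Pi(\mu,\nu)$, and let both
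be $+\infty$ at all other probability measures on $\R^{2n}$. As $\eps\to0$,
$\mathcal F_\eps$ $\Gamma$-converges to $\mathcal F_0$ in the narrow topology,
$W_\eps^2(\mu,\nu)\to W^2(\mu,\nu)$, and the minimizer of $\mathcal F_\eps$ converges narrowly
to that of $\mathcal F_0$.
\end{theorem}

\begin{proof}
The set $\Pi(\mu,\nu)$ is narrowly compact. On it, $(c,\cdot)$ is continuous, because
$|x|^2+|y|^2$ is uniformly integrable, and $H=\KL(\cdot\,|\mu\otimes\nu)+H(\mu)+H(\nu)$ is
bounded below. This gives the liminf inequality. By a diagonal argument, the limsup inequality
follows if plans of finite entropy are dense in $\Pi(\mu,\nu)$.

Given $\delta>0$, split $\R^n$ into finitely many Borel sets $A_i$, one of $\mu$-measure at
most $\delta$ and the others of diameter at most $\delta$. Discard the $\mu$-null ones. For
$\gamma\in\Pi(\mu,\nu)$ let
\[
\gamma'=\sum_i\frac{\mu|_{A_i}}{\mu(A_i)}\otimes\gamma(A_i\times\cdot\,)\ \in\Pi(\mu,\nu).
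\]
This plan is bounded by a multiple of $\mu\otimes\nu$, so its entropy is finite. It arises from
$\gamma$ by moving $x$ within its cell, so
$|\int f\,d(\gamma-\gamma')|\le\delta(\operatorname{Lip}f+2\|f\|_\infty)$ for bounded Lipschitz
$f$. This proves density.

The minimizer of $\mathcal F_\eps$ exists and is unique, as $\KL(\cdot\,|\mu\otimes\nu)$ is
lower semicontinuous and strictly convex. That of $\mathcal F_0$ is unique by Brenier's theorem
\cite[Theorem~9.4]{Villani}, as $\mu$ has a density. The last two claims thus follow from
$\Gamma$-convergence on a compact set.
\end{proof}

\section{Entropy Regularized Gradient Flows}\label{sec:flow}

\subsection{Set-up}

\begin{assumption}[Free Energy]\label{asp}
On $\Pac(\R^n)$ let $F=U+V$, where $U(\nu)=\int u(\nu)$ and $V(\nu)=\int v\,\nu$. The function
$v:\R^n\to[0,\infty)$ is $L$-Lipschitz. The function $u:[0,\infty)\to\R$ is convex, of class
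$C^2$ on $(0,\infty)$, and $u(0)=0$. For some $m\ge1$ and $\Lambda>0$, the pressure
$p(s)=su'(s)-u(s)$, $p(0)=0$, satisfies
\[
p(s)\le\Lambda s^m,\qquad p'(s)\ge s^{m-1}/\Lambda\qquad(s>0).
\]
The initial density $\rho_0\in\Pac(\R^n)$ satisfies $F(\rho_0)<\infty$.
\end{assumption}

These are the hypotheses of \cite[Section~3.1]{CDPS}, minus three conditions that we do not
need to impose (superlinearity and the lower bounds on $u$ and $U$). Note that
$|V(\mu)-V(\nu)|\le L\,W(\mu,\nu)$. The scheme and its interpolation in time are
\begin{equation}\label{eq:scheme}
\rho^0=\rho_0,\qquad
\rho^{l}=\argmin_{\nu\in\Pac(\R^n)}\Big\{\frac1{2\tau}W_\eps^2(\rho^{l-1},\nu)+F(\nu)\Big\},
\qquad\brho(t)=\rho^{\lfloor t/\tau\rfloor}.
\end{equation}
We will show in Theorem~\ref{thm:main} that $\brho$ approaches a weak solution of
\begin{equation}\label{eq:pde}
\partial_t\rho=\Delta p(\rho)+\ddiv(\rho\nabla v),\qquad\rho(0)=\rho_0 .
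\end{equation}
Fix $T>0$ and let $Q=(0,T)\times\R^n$. We take $\tau\le T$ and $N=\lceil T/\tau\rceil$, so that
$T\le N\tau\le2T$. Constants $C$ may change from line to line, but do not depend on $\eps$,
$\tau$ or the step.

\subsection{Preliminary Results}

\begin{lemma}\label{lem:u}
The functions $u$ and $p$ are continuous on $[0,\infty)$, $p$ is non-negative and increasing,
and for $a,b,s\ge0$ and $y\in\R^n$,
\begin{align}
|a-b|^m&\le m\Lambda\,|p(a)-p(b)|,\label{eq:p}\\
\tfrac1{m\Lambda}\,s\log_+s&\le u(s)-u(1)s+\Lambda\big(|y|s+e^{-|y|}\big).\label{eq:u}
\end{align}
In particular $F\ge U\ge-C(1+\sqrt M)$. If $F(\nu)<\infty$, then $u(\nu)\in L^1$,
$H(\nu)<\infty$ and $\nu\in L^m$.
\end{lemma}

\begin{proof}
Convexity and $u(0)=0$ give $p\ge0$, so $p(0^+)=0$. For $a\ge b$, the bound on $p'$ gives
$m\Lambda(p(a)-p(b))\ge a^m-b^m\ge(a-b)^m$. Next, $(u(s)/s)'=p(s)/s^2$, so
\[
u(s)-u(1)s=s\int_1^s\frac{p(r)}{r^2}\,dr .
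\]
For $s\le1$ this lies between $\Lambda s\log s$ and $0$. For $s\ge1$ it is at least
$\frac s{m\Lambda}\int_1^sr^{m-2}dr$, which is at least $\frac1{m\Lambda}s\log s$, and grows
like $s^m$ if $m>1$. Together with \eqref{eq:young}, these bounds give the remaining claims.
\end{proof}

\begin{proposition}[Well-posedness]\label{prop:step}
Let $\mu\in\Pac(\R^n)$ with $F(\mu)<\infty$. Among the $\gamma\in\Pac(\R^{2n})$ with first
marginal $\mu$, the functional
\[
\Phi(\gamma)=D_\eps(\gamma)+2\tau F(\nu),\qquad\nu=\text{second marginal of }\gamma,
\]
has a unique minimizer $\gamma$. Its second marginal $\nu$ is the unique minimizer of
$\frac1{2\tau}W_\eps^2(\mu,\cdot)+F$, and
\begin{equation}\label{eq:compare}
D_\eps(\gamma)+2\tau F(\nu)\le2\tau\big(U(\mu)+V(\mu*G_\eps)\big).
\end{equation}
\end{proposition}

\begin{proof}
For $q(x,y)=\mu(x)G_\eps(y-x)$ we have $D_\eps(q)=0$, and $U(\mu*G_\eps)\le U(\mu)$ by Jensen's
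inequality. So $\inf\Phi$ is at most the right-hand side of \eqref{eq:compare}. By
\eqref{eq:gibbs}, \eqref{eq:moment} and Lemma~\ref{lem:u},
\[
\Phi(\gamma)\ge\tfrac12\big((c,\gamma)-n\eps\big)
-C\tau\big(1+\sqrt{M(\mu)}+\sqrt{(c,\gamma)}\big).
\]
Hence $\inf\Phi$ is finite, and second moments are bounded along a minimizing sequence
$(\gamma_i)$. With $\theta=(\gamma_i+\gamma_j)/2$, Pinsker's inequality gives
\[
\KL(\gamma_i|q)+\KL(\gamma_j|q)-2\KL(\theta|q)
=\KL(\gamma_i|\theta)+\KL(\gamma_j|\theta)\ge\tfrac14\|\gamma_i-\gamma_j\|_1^2 .
\]
As $F$ is convex,
$\frac\eps4\|\gamma_i-\gamma_j\|_1^2\le\Phi(\gamma_i)+\Phi(\gamma_j)-2\inf\Phi$. Thus all
minimizing sequences converge in $L^1$ to one admissible $\gamma$. The second marginals
converge in $L^1$ too, and $\int|y|\nu_i\to\int|y|\nu$ because second moments are bounded.
Pass to a subsequence along which $\gamma_i$ and $\nu_i$ converge a.e. Fatou's lemma, applied to
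$\gamma_i\log(\gamma_i/q)+q$, to $v\nu_i$ and to the right-hand side of \eqref{eq:u} with
$s=\nu_i(y)$, gives $\Phi(\gamma)\le\inf\Phi$.

Finally, by \eqref{eq:identity}, $W_\eps^2(\mu,\nu')+2\tau F(\nu')$ equals
$\inf_{\Pi(\mu,\nu')}\Phi$ up to a finite constant independent of $\nu'$. So $\nu'$ minimizes it
if and only if $\Pi(\mu,\nu')$ contains a minimizing sequence for $\Phi$, that is, if and only
if $\nu'=\nu$.
\end{proof}

The scheme \eqref{eq:scheme} is therefore well defined, and every iterate has finite energy. We
denote by $\gamma^l\in\Pi(\rho^{l-1},\rho^l)$ the minimizing plan of step $l$.

\subsection{Euler--Lagrange Equation}

\begin{proposition}\label{prop:EL}
Let $P(s)=p(s)+\frac\eps{2\tau}s$. For $l\ge1$ and $w\in C_c^\infty(\R^n,\R^n)$,
\begin{equation}\label{eq:EL}
\int w(y)\cdot(y-x)\,d\gamma^l=\tau\int\big(P(\rho^l)\ddiv w-\rho^l\,\nabla v\cdot w\big).
\end{equation}
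\end{proposition}

\begin{proof}
For small $|s|$, the map $\phi_s=\mathrm{id}+sw$ is a diffeomorphism with Jacobian
$J_s=1+s\ddiv w+O(s^2)$. By \eqref{eq:identity} and a change of variables, the value of $\Phi$ at
the image of $\gamma^l$ under $(x,y)\mapsto(x,\phi_s(y))$ is a constant plus
\[
\int|x-\phi_s(y)|^2d\gamma^l-\eps\int\rho^l\log J_s
+2\tau\int\big(J_s\,u(\rho^l/J_s)+\rho^l\,v\circ\phi_s\big).
\]
We may differentiate under the integrals at $s=0$. Indeed,
$\partial_J\big(Ju(\rho^l/J)\big)=-p(\rho^l/J)$ is bounded in absolute value by
$\Lambda(2\rho^l)^m\in L^1$ for $J\ge\frac12$, and $v$ is Lipschitz, hence differentiable a.e.
The derivative vanishes by minimality, which is \eqref{eq:EL}.
\end{proof}

\subsection{A Priori Estimates}

Let $b_l$ be the supremum of the left-hand side of \eqref{eq:EL} over $\|w\|_\infty\le1$.
Clearly $b_l\le\sqrt{(c,\gamma^l)}$.

\begin{proposition}\label{prop:apriori}
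Let $\eps\le K\tau^2$, with $K$ fixed. Then $S:=\sum_{l=1}^N(c,\gamma^l)\le C\tau$, and for
$0\le i\le j\le N$,
\begin{equation}\label{eq:E}
W(\rho^i,\rho^j)\le C\sqrt{(j-i)\tau},\qquad\sum_{l=1}^Nb_l\le C,\qquad U(\rho^j)\le C .
\end{equation}
\end{proposition}

\begin{proof}
Combine \eqref{eq:gibbs} and \eqref{eq:compare} with
$V(\mu*G_\eps)\le V(\mu)+L\sqrt{n\eps/2}$. Since $\eps\le K\tau^2$, this gives
\begin{equation}\label{eq:onestep}
(c,\gamma^l)\le4\tau\big(F(\rho^{l-1})-F(\rho^l)\big)+C\tau^2 .
\end{equation}
By the triangle and Cauchy--Schwarz inequalities, $W(\rho^i,\rho^j)\le\sqrt{(j-i)S}$ and
$\sum b_l\le\sqrt{NS}$. Summing \eqref{eq:onestep} and using Lemma~\ref{lem:u} and
\eqref{eq:moment}, we get
\[
NS\le C\big(1+\sqrt{M(\rho^N)}\big)\le C\big(1+\sqrt{NS}\big).
\]
So $NS\le C$, which gives $S\le C\tau$ and the first two bounds in \eqref{eq:E}. Summing
\eqref{eq:onestep} up to $j$ gives $U(\rho^j)\le F(\rho^j)\le F(\rho_0)+C$.
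\end{proof}

\subsection{Strong Convergence}

From now on, $\brho_k$ denotes the interpolation for the parameters $(\eps_k,\tau_k)$.

\begin{proposition}\label{prop:compact}
Suppose that $\tau_k\to0$ and that \eqref{eq:E} holds uniformly in $k$. Then there is a
$W_1$-continuous curve $\rho:[0,T]\to\Pac(\R^n)$ such that, along a subsequence,
\begin{equation}\label{eq:conv}
\sup_{t\le T}W_1(\brho_k(t),\rho(t))\to0,\qquad
\brho_k\to\rho\ \text{ in }L^m(Q),\qquad p(\brho_k)\to p(\rho)\ \text{ in }L^1(Q).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:E} and \eqref{eq:moment}, the curves $\brho_k$ stay in a $W_1$-compact set
$\{M\le C\}$ and satisfy $W_1(\brho_k(s),\brho_k(t))\le C\sqrt{|t-s|+\tau_k}$. Choose a
subsequence that converges at all rational times. By this estimate it converges uniformly to a
continuous curve $\rho$. By \eqref{eq:u} and \eqref{eq:E}, $\int\brho_k(t)\log_+\brho_k(t)\le C$.
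So the $\brho_k(t)$ are uniformly integrable, and every $\rho(t)$ has a density.

Let $h\in\R^n$ and $\psi\in C_c^\infty(\R^n)$ with $|\psi|\le1$. We use in \eqref{eq:EL} the field
\[
w(y)=h\int_0^1\psi(y+sh)\,ds,\qquad\text{for which}\quad
\ddiv w=\psi(\cdot+h)-\psi,\quad|w|\le|h| .
\]
Taking the supremum over $\psi$ gives
$\|P(\rho^l(\cdot-h))-P(\rho^l)\|_1\le|h|(b_l/\tau+L)$ for $l\ge1$. Since $p$ and $P-p$ are both
increasing, \eqref{eq:p} also holds for $P$. Summing over $l$, and using $\rho_0\in L^m$ on the
first time interval, we obtain
\[
\int_0^T\|\brho_k(t,\cdot-h)-\brho_k(t)\|_m^m\,dt\le C(|h|+\tau_k).
\]
Let $\eta$ be a smooth probability density on $\R^n$ supported in $\{|h|\le\delta\}$. By Jensen's
inequality, $\|\brho_k-\eta*\brho_k\|_{L^m(Q)}^m\le C(\delta+\tau_k)$. On the other hand,
integrating $\|\eta(\cdot-x)-\eta(\cdot-y)\|_m\le\|\nabla\eta\|_m|x-y|$ against a plan shows that
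\[
\|\eta*\mu-\eta*\nu\|_m\le\|\nabla\eta\|_m\,W_1(\mu,\nu).
\]
So $(\eta*\brho_k)_k$ is a Cauchy sequence in $L^m(Q)$, and
$\limsup_{k,k'\to\infty}\|\brho_k-\brho_{k'}\|_{L^m(Q)}\le C\delta^{1/m}$. As $\delta$ is
arbitrary, $\brho_k$ converges in $L^m(Q)$, necessarily to $\rho$.

Every subsequence now has a further subsequence that converges a.e.\ and has a majorant in
$L^m(Q)$. Since $0\le p(s)\le\Lambda s^m$, dominated convergence gives the last limit in
\eqref{eq:conv}.
\end{proof}

\subsection{Convergence to the Limit Equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold, and let $\eps_k,\tau_k>0$ tend to $0$ with $\eps_k=O(\tau_k^2)$.
This is the case in particular if $\eps_k|\log\eps_k|=O(\tau_k^2)$. Then every subsequence of
$(\brho_k)$ has a further subsequence converging in the sense of \eqref{eq:conv}, and every limit
$\rho$ solves \eqref{eq:pde}: for all $\varphi\in C_c^\infty([0,T)\times\R^n)$,
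\begin{equation}\label{eq:weak}
\int_Q\big(\rho\,\partial_t\varphi+p(\rho)\Delta\varphi-\rho\,\nabla v\cdot\nabla\varphi\big)
+\int\rho_0\,\varphi(0,\cdot)=0 .
\end{equation}
If this solution is unique, the whole sequence converges.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:apriori} and~\ref{prop:compact} give the convergent subsequences, so only
\eqref{eq:weak} remains to be proved. For $\zeta\in C_c^\infty(\R^n)$ put
\begin{gather*}
A(\nu,\zeta)=\int\big(p(\nu)\Delta\zeta-\nu\,\nabla v\cdot\nabla\zeta\big),\\
e_l=\frac\eps2\int\rho^l\Delta\zeta
-\int\big(\zeta(x)-\zeta(y)-\nabla\zeta(y)\cdot(x-y)\big)\,d\gamma^l .
\end{gather*}
With $w=\nabla\zeta$, equation \eqref{eq:EL} reads
$\int\zeta\,(\rho^l-\rho^{l-1})=\tau A(\rho^l,\zeta)+e_l$. Fix $t<T$ and sum up to
$j=\lfloor t/\tau_k\rfloor$:
\begin{equation}\label{eq:discrete}
\int\zeta\,(\brho_k(t)-\rho_0)
=\int_{\tau_k}^{(j+1)\tau_k}A(\brho_k(s),\zeta)\,ds+\sum_{l=1}^je_l .
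\end{equation}
By Taylor's formula and Proposition~\ref{prop:apriori},
$\sum_{l\le N}|e_l|\le C_\zeta(N\eps_k+S)\le C_\zeta\tau_k$. By \eqref{eq:conv},
$A(\brho_k,\zeta)\to A(\rho,\zeta)$ in $L^1(0,T)$. Therefore
\[
\int\zeta\,(\rho(t)-\rho_0)=\int_0^tA(\rho(s),\zeta)\,ds
\qquad\text{for all }t<T,\ \zeta\in C_c^\infty(\R^n).
\]
Take $\zeta=\partial_t\varphi(t,\cdot)$ and integrate over $t\in(0,T)$. Since
$\int_s^T\partial_t\varphi\,dt=-\varphi(s,\cdot)$, Fubini's theorem yields \eqref{eq:weak}.
\end{proof}

\section{Extension to Stronger Regularization}

The proof of the main theorem is complete. We now show that Propositions~\ref{prop:step},
\ref{prop:EL} and~\ref{prop:compact} also serve when $\eps=O(\tau)$. In this range the Gaussian
part of a step is no longer negligible, and has to be separated from the rest.

\subsection{Splitting a Step}

We use Talagrand's inequality \cite{Talagrand}, which in our normalization states that
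$W^2(\theta,G_\eps)\le\eps\,\KL(\theta|G_\eps)$ for all $\theta\in\Pro(\R^n)$.

\begin{lemma}\label{lem:split}
Let $\gamma\in\Pac(\R^{2n})$. There are random vectors $X,Y,Z$ such that $(X,Y)$ has law $\gamma$,
$Z$ has law $G_\eps$ and is independent of $X$, and $\E|Y-X-Z|^2\le D_\eps(\gamma)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the first marginal of $\gamma$ and $\theta_x(z)=\gamma(x,x+z)/\mu(x)$. Then
$D_\eps(\gamma)=\eps\int\KL(\theta_x|G_\eps)\,d\mu(x)$. Draw $X$ from $\mu$. Given $X=x$, draw
$(Y-X,Z)$ from an optimal plan between $\theta_x$ and $G_\eps$; such plans can be chosen measurably
in $x$ \cite[Corollary~5.22]{Villani}. Now integrate Talagrand's inequality against $\mu$.
\end{proof}

\subsection{Convergence with Additional Diffusion}

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{asp} hold, and let $\eps_k,\tau_k>0$ tend to $0$ with
$\eps_k/(4\tau_k)\to\kappa\in[0,\infty)$. Then the conclusions of Theorem~\ref{thm:main} hold for
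the equation
\[
\partial_t\rho=\Delta p(\rho)+\kappa\Delta\rho+\ddiv(\rho\nabla v),\qquad\rho(0)=\rho_0 .
\]
In particular, Theorem~\ref{thm:main} remains true if $\eps_k=o(\tau_k)$.
\end{theorem}

\begin{proof}
We drop the index $k$, note that $N\eps\le C$, and write $D_l=D_\eps(\gamma^l)$.

\emph{Forward estimate.}
Lemma~\ref{lem:split} gives $W(\rho^l,\rho^{l-1}*G_\eps)\le\sqrt{D_l}$. By \eqref{eq:compare},
$D_l\le2\tau(U(\rho^{l-1})-U(\rho^l))+2\tau L\sqrt{D_l}$, and hence
\begin{equation}\label{eq:onestep2}
D_l\le4\tau\big(U(\rho^{l-1})-U(\rho^l)\big)+4L^2\tau^2 .
\end{equation}
Let $S'=\sum_{l=1}^ND_l$. Convolution with $G_\eps$ does not increase $W$, so for $i<j$ we have
$W(\rho^j,\rho^i*G_{(j-i)\eps})\le\sum_{l=i+1}^j\sqrt{D_l}$. Thus
\[
W(\rho^i,\rho^j)\le\sqrt{(j-i)S'}+\sqrt{(j-i)n\eps/2}.
\]
Summing \eqref{eq:onestep2} gives $U(\rho^j)\le C$ and
$NS'\le C(1+\sqrt{M(\rho^N)})\le C(1+\sqrt{NS'})$. So $S'\le C\tau$, and the first and third
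bounds in \eqref{eq:E} hold.

\emph{Backward estimate.}
Let $D_l^*$ be the value of $D_\eps$ at the plan $\gamma^l$ with its two variables exchanged.
(This is a static counterpart of the time reversal of the Schr\"odinger problem described in
\cite[Section~3]{BHS}.) By \eqref{eq:identity}, $D_l^*=D_l+\eps(H(\rho^{l-1})-H(\rho^l))$. Since
$M(\rho^N)\le C$, we have $H(\rho^N)\ge-C$, and so
\[
\sum_{l=1}^ND_l^*=S'+\eps\big(H(\rho_0)-H(\rho^N)\big)\le C\tau,\qquad
\sum_{l=1}^N\sqrt{D_l^*}\le C .
\]
By Lemma~\ref{lem:split}, $\gamma^l$ is the law of a pair $(X,Y)$ with $X-Y=Z+\xi$, where $Z$ has
law $G_\eps$ and is independent of $Y$, and $\E|\xi|^2\le D_l^*$. As $\E[w(Y)\cdot Z]=0$, we get
$b_l\le\sqrt{D_l^*}$. This completes \eqref{eq:E}, and Proposition~\ref{prop:compact} applies.

\emph{Limit equation.}
Identity \eqref{eq:discrete} holds for all $\eps$ and $\tau$. With the same $Z$ and $\xi$, Taylor's
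formula gives
\[
\zeta(X)-\zeta(Y)-\nabla\zeta(Y)\cdot(X-Y)
=\tfrac12\nabla^2\zeta(Y)Z\cdot Z+O\big(|Z|^3+|Z||\xi|+|\xi|^2\big),
\]
with a constant that depends only on $\zeta$. The first term on the right has expectation
$\frac\eps4\int\rho^l\Delta\zeta$. Hence
\[
e_l=\frac\eps4\int\rho^l\Delta\zeta+O\big(\eps^{3/2}+\sqrt{\eps D_l^*}+D_l^*\big).
\]
The errors add up to $O(\sqrt\eps+\tau)$. The last sum in \eqref{eq:discrete} therefore tends to
$\kappa\int_0^t\!\int\rho\,\Delta\zeta$, and we finish as in Theorem~\ref{thm:main}.
\end{proof}

\section*{Conclusion}

The convergence of the entropic JKO scheme rests on two inequalities. The first,
\eqref{eq:gibbs}, bounds the transport cost of a step by its entropy relative to a heat step. The
second bounds the translates of the density, and is read off from the Euler--Lagrange equation.
Replacing the first by Talagrand's inequality, applied in both directions of time, identifies the
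limit throughout the range $\eps=O(\tau)$.

\end{document}
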